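# A short proof of the bounds for the robustness radius in combinatorial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study minimum weight problems over a family of nonempty subsets of a finite set, in which each positive weight may deviate from its initial value by a fraction at most $\delta<1$. Libura (2009) gave lower bounds for the level $\delta$ up to which an initially optimal solution minimizes the worst-case relative regret. One of his theorems concerns a unique optimal solution. The other concerns multiple optimal solutions, and applies to those whose smallest overlap with an optimal solution is as large as possible. We derive both theorems from one short, self-contained comparison of two solutions. The same comparison improves the bounds, and the improved bounds are best possible in terms of the parameters they involve.

**Keywords:** combinatorial optimization, minmax relative regret, accuracy function, robustness radius.

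## 1. Introduction

When the weights in an optimization problem are uncertain, a feasible solution can be judged by its largest relative deviation from the optimum over all admissible weight vectors. A solution for which this deviation is smallest is called robust (see Kouvelis and Yu, 1997). Libura (2009) asked how long a solution that is optimal for the initial weights stays robust as the percentage level of uncertainty grows, and he introduced the robustness radius to measure this. Related questions are studied by Nikulin, Karelkina and Mäkelä (2013) for vector Boolean problems, and by Chassein and Goerigk (2018) for the absolute regret.

The main results of Libura (2009) are two lower bounds for this radius, recalled below as Theorem A. Their proofs, the only ones we know, start from a formula for the accuracy function due to Libura (1999). Two lemmas bound this function, and two more determine it exactly near $\delta=0$. Unique and multiple optimal solutions are then treated separately, the latter in four ranges of the parameters.

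This paper replaces that development with one elementary lemma and one comparison. No accuracy function has to be evaluated, and no ranges of the parameters have to be distinguished. The overlap of optimal solutions enters as a free parameter, so the two theorems become instances of a single statement. Moreover, a competing solution needs attention only if it is cheaper than the given one in the latter's worst scenario. This observation leads to sharp bounds.

Several ingredients are not new. The plan of separating the regret of the given solution from the regrets of its competitors by a threshold is Libura's, and so is the estimate (10) below. Lemma 1 is the usual extreme scenario argument for interval data (see, e.g., Libura, 1999; Kasperski and Zieliński, 2006). Our treatment of non-optimal competitors uses the symmetry of the intervals about their midpoints. The same symmetry underlies the analysis of the midpoint solution in Kasperski and Zieliński (2006) and Chassein and Goerigk (2015).

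Section 2 describes the model and proves the lemma. Section 3 defines the robustness radius and states Libura's theorems. Their proof is in Section 4. Section 5, on which that proof does not depend, shows that the improved bounds are sharp, and Section 6 closes the paper.

## 2. The accuracy function

Let $E$ be a finite set and let $\mathcal F$ be a nonempty family of nonempty subsets of $E$, the *feasible solutions*. For a vector $c$ of positive weights on $E$ we write
$$c(X)=\sum_{e\in X}c(e),\qquad v(c)=\min_{X\in\mathcal F}c(X).$$
The vector of *initial weights* is denoted by $w$, and $\Omega$ is the set of feasible solutions that are optimal for $w$. Relative errors do not change when all weights are multiplied by a positive constant, so we assume throughout that $v(w)=1$.

For $\delta\in[0,1)$, a *scenario* is a vector $c$ with
$$(1-\delta)\,w(e)\le c(e)\le(1+\delta)\,w(e)\qquad\text{for all } e\in E.$$
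The *accuracy function*, or worst-case relative regret, of $X\in\mathcal F$ is
$$R(X,\delta)=\max_{c}\frac{c(X)-v(c)}{v(c)},$$
where $c$ runs over all scenarios.

Let $d(X,Y)$ be the initial weight of the symmetric difference of $X$ and $Y$. In particular,
$$d(X,Y)=2\bigl(1-w(X\cap Y)\bigr)\qquad\text{for }X,Y\in\Omega. \tag{1}$$

**Lemma 1.** *Let $\delta\in[0,1)$. For all $X,Y\in\mathcal F$ and every scenario $c$,*
$$c(X)-c(Y)\le w(X)-w(Y)+\delta\,d(X,Y). \tag{2}$$
*For all $Z\in\mathcal F$ and $Y\in\Omega$,*
$$(1-\delta)\,R(Z,\delta)\ge w(Z)-1+\delta\,d(Z,Y). \tag{3}$$

*Proof.* The elements common to $X$ and $Y$ cancel in $c(X)-c(Y)$, and each remaining element $e$ shifts this difference by at most $\delta w(e)$. This gives (2). Equality holds, for every $X$, in the scenario $c_Y$ equal to $(1-\delta)w$ on $Y$ and to $(1+\delta)w$ elsewhere.

If $Y\in\Omega$, then $v(c_Y)=c_Y(Y)=1-\delta$, because $c_Y\ge(1-\delta)w$. Hence $(1-\delta)R(Z,\delta)\ge c_Y(Z)-c_Y(Y)$, which is (3). ∎

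## 3. The robustness radius

A solution $X\in\mathcal F$ is *robust* for $\delta$ if $R(X,\delta)\le R(Z,\delta)$ for all $Z\in\mathcal F$. The *robustness radius* of $X\in\Omega$ is
$$r(X)=\sup\{\delta\in[0,1):\ X\text{ is robust for }\delta\}.$$
The bounds involve the optimality gap and the overlap of optimal solutions:
$$a=\min_{Y\in\mathcal F\setminus\Omega}w(Y)-1,\qquad b=\max_{X\in\Omega}\,\min_{Y\in\Omega}w(X\cap Y).$$
Let $\Omega_r$ be the set of those $X\in\Omega$ at which the maximum defining $b$ is attained. If $\mathcal F=\Omega$, then $a=\infty$. In that case the conditions (6) below are to be omitted, and all bounds for $r(X)$ are to be read as $1$.

**Theorem A** (Libura, 2009, Theorems 1 and 2). *If $\Omega=\{X\}$, then*
$$r(X)\ge\frac{a}{\max\{a,\ 2-a\}}. \tag{4}$$
*If $|\Omega|>1$ and $X\in\Omega_r$, then*
$$r(X)\ge\frac{a}{\max\{a,\ 2(1-b)-a,\ 2b+2ab-a\}}. \tag{5}$$

The original statements list the branches of these maxima separately. In (4), the second entry exceeds $a$ exactly when $a<1$. In (5), where $b<1$, the second entry exceeds $a$ exactly when $a<1-b$, and the third exactly when $a<b/(1-b)$. Thus (4) is formula (14) of Libura (2009), and (5) comprises the four cases of his formulae (24) and (25).

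## 4. Bounds for the robustness radius

**Theorem 1.** *Let $X\in\Omega$ and $\beta\in[0,1]$ be such that*

(i) *$w(X\cap Y)\ge\beta$ for every $Y\in\Omega$;*

(ii) *for every $Z\in\Omega\setminus\{X\}$ there is $Y\in\Omega$ with $w(Z\cap Y)\le\beta$.*

*Then $X$ is robust for every $\delta\in[0,1)$ satisfying*
$$(1-\beta)\,\delta\le a\qquad\text{and}\qquad(2\beta+2a\beta-a)\,\delta\le a. \tag{6}$$
*Consequently,*
$$r(X)\ge\frac{a}{\max\{a,\ 1-\beta,\ 2\beta+2a\beta-a\}}. \tag{7}$$

*Proof.* Put $\tau=2\delta(1-\beta)$. Then the conditions (6) read
$$\tau\le2a\qquad\text{and}\qquad\frac{1+\delta}{1+a}-(1-\delta)\le\tau. \tag{8}$$
Let $c$ be a scenario attaining $R(X,\delta)$, and let $Z\in\mathcal F$. If $c(Z)\ge c(X)$, then $c$ itself shows that $R(Z,\delta)\ge R(X,\delta)$. So assume that $c(Z)<c(X)$, and in particular $Z\ne X$. We prove that
$$(1-\delta)\,R(X,\delta)\ \le\ \tau\ \le\ (1-\delta)\,R(Z,\delta). \tag{9}$$

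For the left inequality, let $Y$ be optimal for $c$, so that $R(X,\delta)=(c(X)-c(Y))/c(Y)$. If $Y\in\Omega$, then $c(X)-c(Y)\le\tau$ by (2), (1) and (i), while $c(Y)\ge1-\delta$. If $Y\notin\Omega$, then $c(X)\le1+\delta$ and $c(Y)\ge(1-\delta)(1+a)$, whence
$$(1-\delta)\,R(X,\delta)\le\frac{1+\delta}{1+a}-(1-\delta)\le\tau. \tag{10}$$

If $Z\in\Omega$, the right inequality follows from (3), (1) and (ii). If $Z\notin\Omega$, then $c(Z)<c(X)$ and (2) give $\delta\,d(X,Z)>w(Z)-1\ge a$. Now (3), applied with $X$ in place of $Y$, yields $(1-\delta)R(Z,\delta)>2a\ge\tau$. ∎

*Proof of Theorem A.* If $\Omega=\{X\}$, then (i) and (ii) hold with $\beta=0$. If $X\in\Omega_r$, they hold with $\beta=b$, by the definition of $b$. The number $1-\beta$ is the mean of $a$ and $2(1-\beta)-a$, so it does not exceed their maximum. Hence (7) implies both (4) and (5). ∎

When $\Omega=\{X\}$, every $\beta\in[0,1]$ satisfies (i) and (ii). For finite $a$, the choice $\beta=(1+a)/(3+2a)$ makes the last two entries in (7) equal to $(2+a)/(3+2a)$. We obtain the following strengthening of Theorem A.

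**Corollary 1.** *If $\Omega=\{X\}$, then*
$$r(X)\ge\min\left\{1,\ \frac{a(3+2a)}{2+a}\right\}. \tag{11}$$
*If $|\Omega|>1$ and $X\in\Omega_r$, then*
$$r(X)\ge\frac{a}{\max\{a,\ 1-b,\ 2b+2ab-a\}}. \tag{12}$$
*In both cases $X$ is robust for every $\delta\in[0,1)$ not exceeding the bound.*

**Example 1.** The spanning tree problem in Example 3 of Libura (2009) has $a=1/7$ and $b=3/7$. For $X\in\Omega_r$, the bound (5) gives $r(X)\ge1/7$, and (12) gives $r(X)\ge7/41$.

## 5. Sharpness of the bounds

To check examples we use the formula of Libura (1999):
$$(1-\delta)\,R(U,\delta)=\max_{V\in\mathcal F}g(U,V),\qquad g(U,V)=\frac{w(U)-w(V)+\delta\,d(U,V)}{w(V)}. \tag{13}$$
Here the inequality "$\ge$" comes from the scenarios $c_V$ in the proof of Lemma 1. The inequality "$\le$" follows from (2) and $c(V)\ge(1-\delta)w(V)$, where $c$ is a worst scenario for $U$ and $V$ is optimal for $c$.

**Theorem 2.** *Let $0<a<\infty$ and $0\le b<1$. If the bound (11) is less than $1$, it holds with equality for some problem with gap $a$ and a unique optimal solution. If the bound (12) is less than $1$, it holds with equality for some problem with parameters $a$, $b$ and $|\Omega|>1$, and some $X\in\Omega_r$.*

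*Proof.* Let $\mathcal F$ consist of $X=\{e_1,e_2\}$, $Z=\{e_2,e_3\}$ and $Y=\{e_3,e_4\}$. We choose the weights of $e_1,\dots,e_4$ so that $g(X,Y)$ exceeds both $g(Z,X)\ge0$ and $g(Z,Y)$ for every $\delta$ above the bound. By (13), $X$ is then robust for no such $\delta$, and Corollary 1 gives equality.

For (11), put $k=(2+a)/(3+2a)$, so that the bound is $a/k<1$. Take the weights $(u,\,1-u,\,u+a,\,1-u)$ with $u=(k-a)/2$. Then $\Omega=\{X\}$ and $w(Y)=w(Z)=1+a$. Using $2+a=k(3+2a)$, we find
$$g(Z,X)=a+\delta k,\qquad g(Z,Y)=2\delta k,\qquad g(X,Y)=2\delta k+\frac{\delta k-a}{1+a}.$$
The last value is strictly the largest when $\delta>a/k$.

For (12), suppose first that the maximum in the denominator equals $1-b>a$. Take the weights $(q,p,p,q)$ with $p=(1-b+a)/2$ and $q=(1-b-a)/2$. If $b>0$, add one further element, of weight $b$, to all three solutions. Then $\Omega=\Omega_r=\{X,Y\}$, $w(X\cap Y)=b$ and $w(Z)=1+a$. Moreover,
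$$g(Z,X)=g(Z,Y)=a+\delta(1-b),\qquad g(X,Y)=2\delta(1-b),$$
and the last value is the larger one when $\delta>a/(1-b)$.

Suppose finally that the maximum equals $2b+2ab-a>a$, which forces $b>0$. Take the weights $(1-b,\,b,\,1-b,\,a+b)$. Then $\Omega=\Omega_r=\{X,Z\}$, $w(X\cap Z)=b$ and $w(Y)=1+a$. Now $g(Z,X)=2\delta(1-b)$, and
$$g(X,Y)-g(Z,Y)=\frac{2\delta(1-b)}{1+a},\qquad g(X,Y)-g(Z,X)=\frac{(2b+2ab-a)\,\delta-a}{1+a}.$$
Both differences are positive when $\delta>a/(2b+2ab-a)$. ∎

## 6. Conclusions

Both of Libura's bounds for the robustness radius follow from the comparison (9), which rests only on Lemma 1. That comparison also gives the stronger bounds (11) and (12). By Theorem 2, any further improvement must use more information about the problem than the gap $a$ and the overlap $b$.

The proof of Theorem 1 uses $a$ only through the inequality $w(Y)\ge1+a$ for non-optimal $Y$. The results of Section 4 therefore remain valid when $a$ is replaced by any positive lower estimate of the gap.
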